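# Choosing which gradients to store in limited memory methods with quadratic termination

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider line search methods whose search directions lie in the span of at most $m\ge2$ stored gradients, as in one of the limited memory algorithms of Buhmann and Siegel. We ask when such a method can minimize every strictly convex quadratic in $n$ variables within $n+j$ iterations. We assume exact arithmetic and leave the steplengths, the storage of scalars and the rule for deleting gradients unrestricted. We construct a method that succeeds whenever $n\le\binom{m+2j}{2j+1}$. We prove that every method fails on almost every quadratic once $n$ reaches $\min\{15(m-1),30(j+1)\}$ times this number. Thus the least number of extra iterations has order $n^{1/(m-1)}$ for fixed $m$, and the least memory has order $n^{1/(2j+1)}$ for fixed $j$. For comparison, we show that under the customary rule of deleting the oldest gradient the exact limit is $n\le(2j+1)m-j$. The constructions use inexact line searches, while the lower bounds hold for all line searches.

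**Keywords** Limited memory methods · Quadratic termination · Conjugate gradient method · Lower bounds · Checkpointing

## 1 Introduction

A basic test for a large scale optimization method is its behaviour on a quadratic function

$$f(x)=(g^0)^Tx+\tfrac12x^TAx,\qquad x\in\mathbb R^n,$$

where $A$ is symmetric positive definite. We start at $x^0=0$ and write $g^k$ for the gradient at $x^k$. The conjugate gradient method [9] finds the minimum in at most $n$ iterations.

Buhmann and Siegel [2] derive two limited memory versions of the Broyden class. Their Algorithm 7 stores steps, and they prove that it has quadratic termination with the BFGS update and exact line searches. Their Algorithm 6 stores $m$ gradients and deletes the oldest when the storage is full. They note that the usual termination proof does not apply to it, and it performs poorly in their tests. To find out how far it can be improved without storing steps, we study the following scheme.

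**Algorithm 1**

Step 0 *Let $m\ge2$ be given. Let the list of stored gradients consist of $g^0$, and set $k:=0$.*

Step 1 *If $g^k=0$ then stop. Otherwise choose a linear combination $d^k$ of the stored gradients.*

Step 2 *Evaluate $f$ and its gradient anywhere on the line $x^k+\mathbb Rd^k$. Choose a real $\alpha^k$ and set $x^{k+1}:=x^k+\alpha^kd^k$.*

Step 3 *Either add $g^{k+1}$ to the list or ignore it. Delete any members of the list so that at most $m$ remain. Increase $k$ by one and return to Step 1.*

A *method* makes these choices by Borel measurable rules, which may use everything observed so far. This covers Algorithm 6 of [2] with its acceptance test and with any Broyden parameters, scalings and line searches.

Let $\nu(m,j)$ be the largest $n$ for which some method terminates within $n+j$ iterations on all strictly convex quadratics in $n$ variables. Our main result is that, for all $m\ge2$ and $j\ge0$,

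$$\binom{m+2j}{2j+1}\ \le\ \nu(m,j)\ <\ 30(j+1)\binom{m+2j-1}{2j+1}.\tag{1.1}$$

The ratio of the two bounds is $30(j+1)(m-1)/(m+2j)$, which is at most $\min\{15(m-1),30(j+1)\}$.

The limited memory methods of Nocedal [12] and of Gill and Leonard [7] obtain termination by storing steps or search directions. Kolda, O'Leary and Nazareth [10] give conditions for termination of limited memory updates, and Ansari-Önnestam and Forsgren [1] obtain it without exact line searches from curvature information on two directions. Ek and Forsgren [5] point out the obstacle to storing gradients only: the conjugate gradient direction has a nonzero component along every earlier gradient. This does not settle what is possible along other sequences of iterates. Fletcher's method [6] does store only gradients, and with $m=n$ it generically terminates in $2n$ iterations [4]. Vernimmen et al. [14] compute the memory needed by a given first-order method when combinations of gradients may be stored. We know of no earlier bounds that cover arbitrary deleting rules.

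In Sect. 2 we construct a method that gives the left side of (1.1). Its recursion has the form of Griewank's binomial checkpointing [8], although nothing is recomputed. In Sect. 3 we prove the right side. In Sect. 4 we find the exact limit when the oldest gradient must be deleted first, and Sect. 5 compares the results.

## 2 A new rule for deleting gradients

Let $A$ be self-adjoint and positive definite for an inner product $\langle\cdot,\cdot\rangle$, and let $g\neq0$. We write $\mathcal P_k$ for the polynomials in $\lambda$ of degree at most $k$, and we put

$$\mu(p):=\langle g,p(A)g\rangle,\qquad \mu_t:=\mu(\lambda^t),\qquad \mathcal K_k:=\{p(A)g:p\in\mathcal P_{k-1}\}.$$

Polynomials $p,q$ are *orthogonal* if $\mu(pq)=0$. Let $L$ be the largest dimension of the spaces $\mathcal K_k$. It is at most the number of distinct eigenvalues of $A$.

For any integer $s$ and $0\le k\le L$, let $P_k^s$ be the polynomial of degree $k$ with

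$$P_k^s(0)=1,\qquad \mu(\lambda^tP_k^s)=0\quad(s\le t<s+k).\tag{2.1}$$

These are the orthogonal polynomials of a positive measure on $L$ positive points [3]. Their zeros are positive, so the leading coefficient of $P_k^s$ has sign $(-1)^k$. Moreover $P_k^s$ is determined by $\mu_s,\dots,\mu_{s+2k-1}$, and $P_L^s(A)g=0$. The conjugate gradient method has gradients $P_k^0(A)g$ and directions parallel to $P_k^1(A)g$. The following relations are classical; see [3, 13].

**Lemma 1** *For $0\le k<L$ there are $\alpha,\alpha'>0$ such that*

$$P_{k+1}^s=P_k^s-\alpha\lambda P_k^{s+1},\qquad P_{k+1}^{s-1}=P_k^s-\alpha'\lambda P_k^{s+1}.\tag{2.2}$$

*Further, $P_k^{s+1}$ is a positive combination of $P_0^s,\dots,P_k^s$.*

*Proof* Subtract $P_k^s$ from either left side and divide by $\lambda$. The result lies in $\mathcal P_k$ and satisfies the orthogonality conditions of $P_k^{s+1}$, so it is a multiple of that polynomial. The leading coefficients give the signs.

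The polynomial $R=\sum_{i\le k}P_i^s/\mu(\lambda^s(P_i^s)^2)$ satisfies $\mu(\lambda^sRp)=p(0)$ for all $p\in\mathcal P_k$. Hence it is a positive multiple of $P_k^{s+1}$. □

The idea is that the direction $P_k^1(A)g$ is also a gradient of the conjugate gradient method for the inner product $\langle\cdot,A\cdot\rangle$. A method that follows the latter process can therefore store the direction as one gradient. The price is that each moment $\mu_t$ is needed slightly earlier.

The next algorithm assumes that $\sigma$ moments are known in advance. It generates

$$y^0=g,\qquad y^{k+1}=y^k-\alpha^kAv^k,$$

and it ends when $y^k=0$ or after $B(m,\sigma):=\binom{m+\sigma}{\sigma+1}$ steps.

**Algorithm 2** (parameters $m\ge1$, $\sigma\ge0$)

Step 0 *If $m=1$ or $\sigma=0$, take $m$ conjugate gradient steps, with $y^k=P_k^0(A)g$ and $v^k=P_k^1(A)g$, storing the vectors $y^k$. Then end.*

Step 1 *Put $b:=B(m,\sigma-1)$. Apply the algorithm with parameters $(m,\sigma-1)$ to $A$ and $g$, using the inner product $\langle\cdot,A\cdot\rangle$. If the last step is reached, change its length so that $y^b=P_b^0(A)g$.*

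Step 2 *Keep only $u:=y^{b-1}$ and $y^b$, and define*

$$Ev:=v-\frac{\langle Au,v\rangle}{\langle Au,u\rangle}\,u.\tag{2.3}$$

*Using the original inner product, apply the algorithm with parameters $(m-1,\sigma)$ to the operator $A':=AE$ on $\mathcal K_L\cap\mathcal K_b^\perp$ and the vector $y^b$. Keep $u$ throughout, and replace each direction $v$ of this run by $Ev$.*

The projection (2.3) is the one used in deflated conjugate gradients [11].

**Lemma 2** *Algorithm 2 is well defined. With $B=B(m,\sigma)$, it has the following properties.*

(i) *Each $v^k$ is a combination of the stored vectors. There are at most $m$ of these, and $y^k$ is among them.*

(ii) *We have $v^k\in\mathcal K_{k+1}\setminus\mathcal K_k$ and $\alpha^k>0$. The coefficients in* (i) *are determined by $\mu_0,\dots,\mu_{2k+\sigma}$, and $\alpha^k$ by $\mu_0,\dots,\mu_{2k+\sigma+1}$.*

(iii) *If $L\le B$, then $y^L=0$. If $L\ge B$, then $y^k=P_k^0(A)g$ for $k=B-1$ and $k=B$.*

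(iv) *All $y^k$ and $v^k$ are nonnegative combinations of the vectors $P_i^0(A)g$.*

*Proof* We use induction on $m+\sigma$. In Step 0 we have $B=m$, and the claims follow from Lemma 1. Otherwise Pascal's identity gives $B=b+B(m-1,\sigma)$.

The run in Step 1 has moments $\mu_{t+1}$, so (i) and (ii) hold for it. Property (iv) follows from the last part of Lemma 1. If $L<b$, we are done. Otherwise the unmodified last step leads from $P_{b-1}^1(A)g$ to $P_b^1(A)g$. By (2.2), a positive step along the same direction leads to $P_b^0(A)g$, and finding it needs no further moments. This completes the case $L=b$.

Now let $L>b$. We have $u=P_{b-1}^1(A)g$, so $Au\perp\mathcal K_{b-1}$. For $v\perp\mathcal K_b$, the vector $AEv$ is therefore orthogonal to $\mathcal K_{b-1}$. It is also orthogonal to $u$, and hence to $\mathcal K_b$. Since $\langle z,A'v\rangle=\langle Ez,AEv\rangle$, the operator $A'$ is self-adjoint and positive definite on $\mathcal K_L\cap\mathcal K_b^\perp$.

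By (2.3), $(A')^ty^b=q(A)g$ for a polynomial $q$ of degree exactly $b+t$, determined by $\mu_0,\dots,\mu_{2b+t-1}$. Thus the $t$th moment of the second run is determined by $\mu_0,\dots,\mu_{2b+t}$, and its $k$th Krylov space is $\mathcal K_{b+k}\cap\mathcal K_b^\perp$. For its $k$th direction, the coefficient of $u$ in (2.3) involves moments up to $\mu_{2b+k}$ only. This proves (i) and (ii).

The $k$th conjugate gradient residual for $A'$ and $y^b$ lies in $g+A\mathcal K_{b+k}$ and is orthogonal to $\mathcal K_{b+k}$. It therefore equals $P_{b+k}^0(A)g$. This gives (iii), and it gives (iv) for the vectors of the second run before $E$ is applied. By (2.2), $Au$ is a positive multiple of $(P_{b-1}^0-P_b^0)(A)g$. Hence $\langle Au,v\rangle\le0$ for each direction $v$ of that run, and (iv) also holds for $Ev$. □

A few preliminary steps supply the moments that are needed in advance.

**Algorithm 3** (parameters $m\ge2$, $j\ge0$, $\epsilon>0$)

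Step 1 *For $k<j$ take $d^k:=-g^k$ and $\alpha^k:=\epsilon$, storing only the current gradient.*

Step 2 *Follow Algorithm 2 with parameters $(m,2j)$ for $A$, $g^0$ and the Euclidean inner product, storing $g^{j+k}$ in place of $y^k$. Form $-d^{j+k}$ with the coefficients of $v^k$, and use the same steplength.*

**Theorem 1** *Algorithm 3 is an instance of Algorithm 1. If $L\le\binom{m+2j}{2j+1}$, it finds the minimum in at most $L+j$ iterations. If $\epsilon\|A\|<1$, every direction is downhill, and every steplength is positive and at most that of an exact line search.*

*Proof* Put $\pi(\lambda)=(1-\epsilon\lambda)^j$. By linearity,

$$g^{j+k}=\pi(A)y^k,\qquad d^{j+k}=-\pi(A)v^k,\tag{2.4}$$

so termination follows from Lemma 2(iii).

We check that the moments are available in time. Inductively, $d^k=q(A)g^0$ for a known polynomial $q$ of degree exactly $k$. The line search supplies $(d^k)^TAd^k=\mu(\lambda q^2)$, and the change in gradient supplies $\|Ad^k\|^2=\mu(\lambda^2q^2)$. These determine $\mu_{2k+1}$ and $\mu_{2k+2}$. Thus moments up to $\mu_{2k+2j}$ are known when $d^{j+k}$ is chosen, and one more is known when its steplength is chosen. This is what Lemma 2(ii) requires.

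Now let $\epsilon\|A\|<1$. The claim is clear for the first $j$ steps. In the orthonormal basis of $\mathcal K_L$ obtained by normalizing the vectors $P_i^0(A)g^0$, the operator $A$ is tridiagonal with negative off-diagonal entries. Hence $\pi(A)$ is nonsingular and has nonnegative entries. Lemma 2(iv) and (2.4) give $(g^{k+1})^Td^k\le0$. As $d^k\ne0$ and $\alpha^k>0$, the claim follows. □

## 3 Derivation of a lower bound for all deleting rules

Throughout this section we assume that a method terminates within $n+j$ iterations on a set of pairs $(A,g^0)$ of positive Lebesgue measure. We work backwards from termination, using the fact that each choice was made before the later moments were known.

Almost every pair has $L=n$. The Lanczos process then gives $A=QJQ^T$ and $g^0=\rho Qe_1$, where $Q$ is orthogonal, $\rho>0$, and $J$ is tridiagonal with positive off-diagonal entries. Put

$$\theta=(\theta_1,\dots,\theta_{2n-1}):=(J_{11},J_{12},J_{22},J_{23},\dots,J_{nn}).$$

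The map $(Q,\rho,\theta)\mapsto(A,g^0)$ is smooth between manifolds of equal dimension. By Fubini's theorem we can fix $Q$ and $\rho$ so that termination holds on a set $\Omega$ of values of $\theta$ of positive measure. For $1\le t\le2n-1$, the moment $\mu_t$ depends only on $\theta_1,\dots,\theta_t$ and is strictly increasing in $\theta_t$.

For each $M$ and almost every $\theta\in\Omega$, infinitely many points of $\Omega$ differ from $\theta$ only in $\theta_M$. We use these points when we *vary $\theta_M$*. We shall replace $\Omega$ finitely often by a subset of positive measure, and we discard null sets without comment.

We represent gradients and directions by polynomials. The gradient $g^0$ is represented by $1$, and a direction by the linear combination that the method uses. A step of length $\alpha$ along $q$ changes the gradient from $p$ to $p+\alpha\lambda q$.

Let $0=t_0<\dots<t_I\le n+j$ be the indices of the gradients that enter the list, counting the final zero gradient. *Stage $i$* consists of iterations $t_i,\dots,t_{i+1}-1$. We use the following notation:

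- $p_i$ is the polynomial of $g^{t_i}$;
- $\Lambda_i$ is the set of $h$ for which $g^{t_h}$ is stored at the start of stage $i$;
- $S_i:=\operatorname{span}\{p_h:h\in\Lambda_i\}$;
- $q_i$ is the first direction of greatest degree in stage $i$.

Then $p_i(0)=1$, $i\in\Lambda_i$ and $\Lambda_{i+1}\subset\Lambda_i\cup\{i+1\}$. Moreover

$$p_{i+1}=p_i+\lambda z_i,\quad z_i\in S_i,\qquad\text{with } z_i\in\mathbb Rq_i\text{ if }t_{i+1}=t_i+1.\tag{3.1}$$

Let $i_r$ be the first stage with $\deg q_i\ge r$. Then $\deg p_h\le r$ for $h\le i_r$, so $\deg q_{i_r}=r$. Since $p_I$ is a nonzero multiple of $P_n^0$, the stages $i_0<\dots<i_{n-1}<I$ exist. The numbers $t_{i_r}-r$ are nondecreasing and lie in $[0,j]$. We shrink $\Omega$ so that $I$ and all $t_i$, $\Lambda_i$, $i_r$ are constant on it.

We say that $h$ and $p_h$ have *level $r$* if $i_{r-1}<h\le i_r$, where $i_{-1}=-1$. We call $\Lambda_{i_r}$ *the list at level $r$*.

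Until $q_{i_r}$ has been chosen, all evaluations take place in $\mathcal K_r$, and so involve only the first $r$ columns of $J$. Therefore

$$p_i,\ q_i\ \text{ for }i\le i_r\ \text{ depend only on }\theta_1,\dots,\theta_{2r}.\tag{3.2}$$

Next we define spaces that contain the gradients reachable from stage $i$ by iteration $N$. For a nonempty set $K$ of stage numbers and $e=N-t_i$, put

$$W_i(N,K):=\operatorname{span}\{p_{\min(h,i)}:h\in K\}+\lambda S_i+\dots+\lambda^eS_i\qquad(e\ge0),$$

$$U_i(N,K):=W_i(N-1,K)+\mathbb R\lambda^eq_i\qquad(e\ge1).$$

For other values of $e$ these spaces are $\{0\}$. We abbreviate

$$X(r,s,K):=U_{i_r}\big(r+1+j-\lfloor s/2\rfloor,\,K\big).$$

For a finite-dimensional space $X\ne\{0\}$ of polynomials, $\deg X$ is the greatest degree in $X$, and $X^-$ is the subspace of elements of smaller degree.

**Lemma 3** *We have $p_I\in X(n-1,0,\{I\})$ and $X(r,2j+2,K)=\{0\}$. If $X=X(r,s,K)\neq\{0\}$, then $X$ depends only on $\theta_1,\dots,\theta_{2r}$, and*

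$$\deg X=2r+1+j-\lfloor s/2\rfloor-t_{i_r}.\tag{3.3}$$

*If also $r\ge1$, the following hold.*

(a) $X^-\subset X(r-1,s,K)$.

(b) *If $\min K\ge i_r$, then $X=\mathbb Rp_{i_r}+\lambda Y$, where $Y$ depends only on $\theta_1,\dots,\theta_{2r}$ and $\deg Y=\deg X-1$. The space $X(r-1,s+1,\Lambda_{i_r})$ contains $Y$ for even $s$, and it contains $Y^-$ for odd $s$.*

*Proof* Let $e'=N-t_{i+1}\ge0$. By (3.1),

$$W_{i+1}(N,K)\subset W_i(t_i+e',K)+\mathbb R\lambda^{e'+1}z_i.$$

Either $e'+1=N-t_i$ and $z_i\in\mathbb Rq_i$, or $e'+1<N-t_i$. In both cases

$$W_{i+1}(N,K)\subset U_i(N,K)\subset W_i(N,K).\tag{3.4}$$

This also holds trivially for $e'<0$. The first claim follows from $p_I\in W_I(n+j,\{I\})$, and the second from $t_{i_r}\ge r$. The dependence on $\theta$ follows from (3.2).

Now put $i=i_r$, $N=r+1+j-\lfloor s/2\rfloor$ and $e=N-t_i\ge1$. The polynomial $\lambda^eq_i$ has degree $r+e$, while $W_i(N-1,K)\subset\mathcal P_{r+e-1}$. This gives (3.3) and $X^-=W_i(N-1,K)$, so (a) follows from (3.4).

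For (b) take $Y=W_i(N-2,\Lambda_i)+\mathbb R\lambda^{e-1}q_i$. Then $Y\subset W_i(N-1,\Lambda_i)$ and $Y^-=W_i(N-2,\Lambda_i)$, and we apply (3.4) again. □

**Lemma 4** *Let $s\ge0$, $l\ge1$ and $M=s+2l-1\le2n-1$. Let $X$ be a finite-dimensional space of polynomials that depends only on $\theta_1,\dots,\theta_{M-1}$, and suppose that on $\Omega$ it contains a nonzero multiple of $P_l^s$. Then, almost everywhere on $\Omega$, $X^-$ contains a nonzero multiple of $P_{l-1}^s$, and $X$ contains a nonzero multiple of $\lambda P_{l-1}^{s+1}$.*

Here and below, multiples are polynomial multiples.

*Proof* By (2.1) and (2.2),

$$P_l^s=P_{l-1}^s-\alpha\lambda P_{l-1}^{s+1},\qquad \alpha=\frac{\mu(\lambda^{s+l-1}P_{l-1}^s)}{\mu(\lambda^{s+l}P_{l-1}^{s+1})}\ne0.$$

When we vary $\theta_M$, the two polynomials on the right and the numerator stay fixed, while the denominator is strictly monotone. So $\alpha$ takes infinitely many values.

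With $D=\deg X$, consider the linear map

$$\mathcal P_{D-l}\to\mathcal P_D/X,\qquad \pi\mapsto\pi\,\big(\xi P_{l-1}^s+\eta\lambda P_{l-1}^{s+1}\big).$$

It has a nonzero kernel for infinitely many ratios $\xi:\eta$. Its minors of order $D-l+1$ are homogeneous polynomials in $(\xi,\eta)$, so they vanish identically. The choices $(1,0)$ and $(0,1)$ give the two claims. □

Applying Lemmas 4 and 3(a) for $r=n-1,n-2,\dots$, and using (3.3), we obtain at every level

$$\pi_1P_{r+1}^0,\ \pi_2P_r^0\in X(r,0,\{I\})\quad\text{for some nonzero }\pi_1,\pi_2\in\mathcal P_j.\tag{3.5}$$

We derive two restrictions on the pattern of deletions. The first says that the method cannot go on for long with only two recent gradients, however many old ones it keeps.

**Lemma 5** *Let $0\le u<v\le n-1$. If the list at each level in $(u,v]$ has at most two members of level greater than $u$, then $v-u<26(j+1)$.*

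*Proof* Suppose not. Put $r=v-(6j+3)$ and $\Delta=10j+6$, so that $r>u+2\Delta$. Write $\mathbf P_l=(P_{l+1}^0,P_l^0)^T$. For a row vector $y$ with entries in $\mathcal P_\Delta$,

$$y\mathbf P_r\in\mathcal P_{u+\Delta}\quad\Longrightarrow\quad y=0.\tag{3.6}$$

Indeed, $y\mathbf P_r$ is orthogonal to $\mathcal P_{r-\Delta-1}$ and hence to itself, so it vanishes. Then $y=0$, because $P_{r+1}^0$ and $P_r^0$ are coprime and $r>\Delta$.

Let $\mathbf p_l$ be the column of the stored polynomials at level $l$ that have level greater than $u$. We put $p_{i_l}$ first and add a zero entry if necessary. The other stored polynomials lie in $\mathcal P_u$. By (3.5),

$$\Pi\mathbf P_r\equiv R\,\mathbf p_r,\qquad \Pi'\mathbf P_v\equiv R'\mathbf p_v\pmod{\mathcal P_{u+j+1}}.$$

Here $\Pi,\Pi'$ are diagonal $2\times2$ matrices with nonzero diagonal entries in $\mathcal P_j$, and $R,R'$ have entries in $\mathcal P_{j+1}$. We have $\det R\ne0$, since otherwise a left null vector of $R$ with entries in $\mathcal P_{j+1}$ would contradict (3.6).

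The three-term recurrence gives $\mathbf P_v=C\mathbf P_r$, where $C$ has entries in $\mathcal P_{6j+3}$ and $\det C$ is a nonzero constant. Put $\tau_l=t_{i_{l+1}}-t_{i_l}$. By (3.1), $\mathbf p_{l+1}\equiv G_l\mathbf p_l$ modulo $\mathcal P_{u+\tau_l}$, where $G_l$ has entries in $\mathcal P_{\tau_l}$. Since $\sum(\tau_l-1)\le j$, the product $G=G_{v-1}\cdots G_r$ has entries in $\mathcal P_{7j+3}$, and $\mathbf p_v\equiv G\mathbf p_r$ modulo $\mathcal P_{u+7j+3}$.

Eliminating $\mathbf p_r$ and $\mathbf p_v$, we find

$$\big((\det R)\,\Pi'C-R'G\,(\operatorname{adj}R)\,\Pi\big)\mathbf P_r\equiv0\pmod{\mathcal P_{u+\Delta}}.$$

The matrix in brackets has entries in $\mathcal P_\Delta$, so it vanishes by (3.6). Taking determinants gives

$$\det R\,\det\Pi'\,\det C=\det R'\,\det G\,\det\Pi.$$

Hence $\det G$ is nonzero and has degree at most $4j+2$.

On the other hand, $\tau_{l-1}=\tau_l=1$ for all but at most $2j$ of the $6j+3$ indices $l\in[r,v)$. For such $l$, all stored polynomials other than $p_{i_l}$ have degree less than $l$, and $p_{i_l+1}$ has degree $l+1$. So we may take the first row of $G_l$ to be $(1+\xi\lambda,\eta\lambda)$ with $\xi\neq0$, and the second to be $(1,0)$, $(0,1)$ or $(0,0)$. Its determinant, being nonzero, has degree one. Thus $\deg\det G\ge4j+3$, a contradiction. □

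The second restriction limits how often the recent part of the list can be renewed completely. Put $w:=4j+4$. A *chain of length $s$* consists of levels $c<r_0<\dots<r_s$ with $r_0\ge c+w$ and $r_s+w\le n-1$, such that for $a=1,\dots,s$:

- $r_a>r_{a-1}+w$;
- the list at level $r_a$ has no member whose level is in $(c,\,r_{a-1}+w]$.

**Lemma 6** *There is no chain of length $2j+1$.*

*Proof* Suppose there is one. For $r\ge r_0$ and $0\le s\le2j+2$, put

$$V(r,s,K):=\lambda^sX(r,s,K)+\mathcal P_{c+s},\qquad b(r,s):=t_{i_r}-j-\lfloor s/2\rfloor.$$

A *witness* for $(r,s,K)$ is a nonzero element of $V(r,s,K)$ that is orthogonal to $\mathcal P_{b(r,s)}$. Since $c+s\le b(r,s)\le n-1$, a witness has degree greater than $b(r,s)$, and its existence implies $X(r,s,K)\ne\{0\}$. By Lemma 3 there is no witness with $s=2j+2$, whereas $p_I$ is a witness for $(n-1,0,\{I\})$. We obtain a contradiction by raising $s$ once near each $r_a$.

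We need the following observation. Let $V$ be a space of degree $D$ that depends only on $\theta_1,\dots,\theta_{M-1}$, where $M=D+b\le2n-1$. Suppose that on $\Omega$ it contains a nonzero $Z$ orthogonal to $\mathcal P_b$. The subspace $V_0\subset V$ of elements orthogonal to $\mathcal P_{b-1}$ does not change when we vary $\theta_M$. A fixed polynomial of degree $D$, however, is orthogonal to $\lambda^b$ for at most one value of $\theta_M$. So $V_0$ is not spanned by a single polynomial of degree $D$, and hence

$$V_0\cap V^-\ne\{0\},\qquad\text{and}\qquad \dim V_0\ge2\ \text{ if }\deg Z=D.\tag{3.7}$$

This applies to $V=V(r,s,K)$ and $b=b(r,s)$ whenever there is a witness. Indeed, (3.3) gives $M=2r+1$ for even $s$ and $M=2r+2$ for odd $s$, and odd values of $s$ will occur only with $r\le n-2$.

*Lowering $r$.* For $r>r_0$, Lemma 3(a) gives $V^-\subset V(r-1,s,K)$, and we have $b(r-1,s)\le b-1$. By (3.7), a witness for $(r,s,K)$ therefore yields one for $(r-1,s,K)$.

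*Raising $s$.* Let $s=2j+1-a$, and let $Z$ be a witness for $(r_a+w,s,K)$ with $\min K\ge i_{r_a+w}$. For $a=2j+1$ we obtain such a witness from $p_I$ by lowering $r$.

As long as $Z$ lies in $V^-$, it remains a witness at the next lower level. At any level $r$ reached in this way,

$$r_a+w-j-\lfloor s/2\rfloor<\deg Z\le r+1+j+\lceil s/2\rceil,$$

which implies $r\ge r_a+3$. So $\deg Z=\deg V(r,s,K)$ for some $r\in(r_a,r_a+w]$. We shrink $\Omega$ to make $r$ constant, and then (3.7) gives $\dim V_0\ge2$.

With $Y$ as in Lemma 3(b), the space $V'=\lambda^{s+1}Y+\mathcal P_{c+s}$ has codimension at most one in $V$. It therefore contains a nonzero element orthogonal to $\mathcal P_{b-1}$. For even $s$, this element is a witness for $(r-1,s+1,\Lambda_{i_r})$.

For odd $s$ we apply (3.7) once more, to $V'$ and $b-1$, with $M=2r+1$. We obtain a nonzero element of $\lambda^{s+1}Y^-+\mathcal P_{c+s}$ orthogonal to $\mathcal P_{b-2}$. Since now $b(r-1,s+1)\le b-2$, it is again a witness for $(r-1,s+1,\Lambda_{i_r})$.

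Finally, let $K'$ consist of the members of $\Lambda_{i_r}$ of level greater than $c$. The other members satisfy $\lambda^{s+1}p_h\in\mathcal P_{c+s+1}$, so we have a witness for $(r-1,s+1,K')$. If $a\ge1$, the chain condition gives $\min K'>i_{r_{a-1}+w}$, because deleted gradients never return. We lower the level to $r_{a-1}+w$ and repeat. The case $a=0$ produces a witness with $s=2j+2$, which is impossible. □

**Theorem 2** *Let $m\ge2$, $j\ge0$ and*

$$n\ge30(j+1)\binom{m+2j-1}{2j+1}.$$

*Then any instance of Algorithm 1 fails to terminate within $n+j$ iterations for almost every pair $(A,g^0)$.*

*Proof* Suppose otherwise, so that Lemmas 5 and 6 apply. For $k\ge2$ and $s\ge0$, put

$$F(k,s):=30(j+1)\binom{k-2+s}{s}-w.$$

Let $0\le u<v\le n-1$ with $v-u\ge F(k,s)$, and suppose that the list at each level in $(u,v]$ has at most $k$ members of level greater than $u$. We claim that there is a chain of length $s$ with $c\ge u$ and $r_s+w\le v$.

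We use induction on $k+s$. For $k=2$ the hypothesis contradicts Lemma 5. For $s=0$ we take $c=u$ and $r_0=u+w$. Otherwise

$$F(k,s)=F(k,s-1)+F(k-1,s)+w.$$

Put $u'=u+F(k,s-1)$. By induction there is a chain of length $s-1$ with $c\ge u$ and $r_{s-1}+w\le u'$. If the list at level $v-w$ has no member whose level is in $(u,u']$, we extend this chain by $r_s=v-w$. If it has such a member, that member is stored at every level in $(u',v-w]$. At those levels at most $k-1$ members have level greater than $u'$. Since $v-w-u'\ge F(k-1,s)$, the induction hypothesis gives the required chain.

Taking $u=0$, $v=n-1$, $k=m$ and $s=2j+1$, we contradict Lemma 6. □

Theorems 1 and 2 prove (1.1).

## 4 Deleting the oldest gradient

For the deleting rule of [2] the same tools give an exact answer.

**Theorem 3** *Let $m\ge2$ and $j\ge0$, and consider the instances of Algorithm 1 in which gradients leave the list in their order of entry. One of them terminates within $L+j$ iterations whenever $L\le(2j+1)m-j$. If $n>(2j+1)m-j$, each of them fails to terminate within $n+j$ iterations for almost every pair $(A,g^0)$.*

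*Proof* For the first claim we take the $j$ preliminary steps of Algorithm 3. Put $s_0=2j$ and $s_k=2j-\lfloor(k-1)/(m-1)\rfloor$ for $k\ge1$. By (2.2), suitable steplengths give

$$g^{j+k}=\pi(A)P_k^{s_k}(A)g^0,\qquad d^{j+k}=-\pi(A)P_k^{s_k+1}(A)g^0,$$

so $g^{j+L}=0$.

We check that $d^{j+k}$ is in the span of the last $m$ gradients. This is clear for $k<m$. Otherwise put $h=k-m+1$, so that $s_h=s_k+1$. The intervals $[s_l,s_l+l)$ increase with $l$. Hence $P_h^{s_h},\dots,P_k^{s_k}$ all satisfy the $h$ independent conditions $\mu(\lambda^tp)=0$, $s_h\le t<s_h+h$. They form a basis of the solutions in $\mathcal P_k$, and $P_k^{s_k+1}$ is one of these solutions.

The moments with nonnegative index are available in time, as in Theorem 1. Once the line search of iteration $L-1$ has evaluated a gradient, $\mu_0,\dots,\mu_{2L}$ are known. They determine $L$, $P_L^0$ and hence the moments with negative index. None of the latter is needed earlier, because $L\le(2j+1)m-j$ implies $s_k\ge0$ for $k\le L-1-j$.

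For the second claim we suppose the contrary and use the setting of Sect. 3. Call $(r,s,K)$ *good* if $X(r,s,K)$ contains a nonzero multiple of $P_l^s$, where $l=r+1-\lfloor s/2\rfloor$. The triple $(n-1,0,\{I\})$ is good.

Let $(r,s,K)$ be good, with $l\ge2$ and with $r\le n-2$ if $s$ is odd. Lemma 4 applies, with $M=2r+1$ for even $s$ and $M=2r+2$ for odd $s$. By Lemma 3(a), $(r-1,s,K)$ is good.

If $\min K\ge i_r$, the multiple of $\lambda P_{l-1}^{s+1}$ given by Lemma 4 lies in $\lambda Y$, because $p_{i_r}(0)=1$. So $Y$ contains a nonzero multiple of $P_{l-1}^{s+1}$. For odd $s$, Lemma 4 with $M=2r+1$ shows further that $Y^-$ contains a nonzero multiple of $P_{l-2}^{s+1}$. In both cases $(r-1,s+1,\Lambda_{i_r})$ is good, by Lemma 3(b).

The deleting rule gives $\min\Lambda_{i_r}\ge i_r-m+1\ge i_{r-m+1}$ for $r\ge m-1$. We can therefore raise $s$ at the levels $r=n-1-s(m-1)$, for $s=0,\dots,2j+1$. The last of these is at least $j+1$, so $l\ge2$ at every application. We reach a good triple with $s=2j+2$, contrary to Lemma 3. □

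## 5 Conclusions and observations

The bounds (1.1) have three consequences as $n\to\infty$.

- For fixed $m\ge2$, the least worst-case number of iterations is $n+\Theta(n^{1/(m-1)})$. When the oldest gradient is deleted first, it is exactly $n+\lceil(n-m)/(2m-1)\rceil$. The order of the excess therefore depends on the deleting rule for every $m\ge3$.
- For fixed $j$, the least number of stored gradients is $\Theta(n^{1/(2j+1)})$.
- The least possible value of $m+2j$ is $(1+o(1))\log_2n$, which is attained with $m=2j+2$.

Table 1 gives some values for $m=10$, the memory used in the tests of [2]. For $n=100{,}000$, deleting the oldest gradient forces at least $5263$ extra iterations on almost every quadratic, whereas Algorithm 3 needs at most five.

**Table 1** Dimensions up to which termination within $n+j$ iterations is guaranteed, for $m=10$

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
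| Best method that deletes the oldest gradient | 10 | 29 | 48 | 67 | 86 | 105 |
| Algorithm 3 | 10 | 220 | 2002 | 11,440 | 48,620 | 167,960 |

The construction also applies to runs that stop before termination. If $L>B=\binom{m+2j}{2j+1}$ and $\epsilon\|A\|<1$, then (2.4) and Lemma 2(iii) show that $f(x^{B+j})$ is no larger than the value after $B$ conjugate gradient iterations.

These results concern exact arithmetic. Our algorithms keep a growing number of scalars, and computing with moments is ill-conditioned, so we do not propose them as replacements for methods that store steps. We have not closed the factor of order $\min\{m,j+1\}$ in (1.1), and we do not know whether the binomial growth can be achieved with exact line searches.
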